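\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}

\title{Switching Complexity of Learning Flows of Analytic Systems from Curve Observations with Squared Exponential Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An informative roll-out for a Gaussian process model of a flow minimizes the integrated posterior variance after observing a continuous-time trajectory. We determine how small this objective can be made and how many control switches that takes. We assume a squared exponential kernel and analytic nominal dynamics in dimension $n\ge2$ that satisfy the Lie algebra rank condition. Let $\alpha$ be the regularization parameter, $\Lambda=\log(1/\alpha)$ and $D=\Lambda/\log\Lambda$. For every fixed horizon $T$ and all small $\alpha$, the optimal value $V$ over controls with $K$ constant pieces and free switching times satisfies
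\[
\log(V/\alpha)\asymp\min\{\Lambda,\ D\log(2+1/T)+\Lambda D^{n-1}/K\},
\]
uniformly in $K$. Order $D^{n-1}$ pieces are necessary and sufficient for any given rate $\alpha^\theta$ with $0<\theta<1$. A piecewise constant minimizer of the unrestricted problem must have at least order $D^{n-1}\log\Lambda$ pieces, which is $\log(1/\alpha)$ in the plane.
\end{abstract}

\section{Introduction}
An experiment on a control system measures the vector field only where the state goes. Active learning therefore has to weigh the information on a trajectory against the effort of steering along it.

We consider Gaussian process (GP) models. The planners in~\cite{BF,Capone} select finitely many measurement locations, and approximation guarantees are available for discrete path planning~\cite{Jakkala}. Reichel and Hirche~\cite{RH} condition on a whole continuous-time trajectory instead. They approximate the integrated posterior variance by Tikhonov regularization with a parameter $\alpha\to0$ and derive a maximum principle for fixed $\alpha$. This leaves open how small the objective can become and how complicated a good control has to be.

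For the squared exponential kernel used in their experiments, these are questions about extrapolating entire functions. Exact data leave an extremely small variance~\cite{KO}. In one variable, data with noise $\varepsilon$ support polynomial degrees of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$~\cite{BDM}. In several variables the shape of the curve matters, because a polynomial of degree $d$ can be much smaller on a curve than on the unit polydisc~\cite{BY}. Two extremes are known. On one exponential curve in $\C^n$ with Diophantine frequencies, the worst ratio is $\exp(\Theta(d^n\log d))$~\cite{CP,KL}. On the smooth non-pluripolar curve of Diederich and Forn\ae ss~\cite{DF}, it is $e^{O(d)}$. Neither result constrains the curve by given dynamics or says how many arcs lead from one extreme to the other.

The contribution of this paper is a pair of matching bounds for the regularized objective of~\cite{RH}, valid for every number $K$ of control pieces as $\alpha\to0$ (Theorem~\ref{thm:main}). They hold for the squared exponential kernel and all analytic systems of dimension $n\geq2$ with linear growth and full Lie rank at the initial state. They locate the number of switches at which polynomial rates begin, and the larger number that optimal controls need. The main step is a trajectory with $K\ge Cd^{n-1}$ arcs on which the above ratio is $\exp(O(d+d^n\log d/K))$. The system need not be able to return to earlier states.

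We use three ideas from elsewhere. The lower bound for $K$ pieces adapts the dimension count in~\cite{CP,KL}. Passing from low to high polynomial degrees by $L^2$ estimates goes back to Bombieri and Skoda~\cite{Bombieri,Skoda}. We count arcs with the determinant argument that bounds the eluder dimension of linear models~\cite{RVR}.

\section{Problem Statement}
As in~\cite{RH}, trajectories are planned with the nominal dynamics
\begin{equation}\label{eq:dyn}
\dot x=F(x,u):=f(x,u)+\mu(x),\quad x(0)=x_0,
\end{equation}
where $x\in\R^n$, $n\ge2$, the control takes values in a compact set $\U$, $f$ is known and $\mu$ is the GP mean. We use two assumptions.
\begin{itemize}
\item[(A1)] $F$ extends continuously to $\Omega\times\U$, where $\Omega\subset\C^n$ is a neighborhood of $\R^n$, and is holomorphic in $x$. Moreover, $|F(x,u)|\le C(1+|x|)$ on $\R^n\times\U$.
\item[(A2)] The Lie algebra generated by the fields $F(\cdot,u)$, $u\in\U$, has rank $n$ at $x_0$.
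\end{itemize}
The kernel $k$ is $\sigma^2\exp(-|x-y|_2^2/2\ell^2)$, conditioned on exact data at a fixed finite set $S$, which may be empty. Its reproducing kernel Hilbert space is $\HH$. After translating and rescaling, $x_0=0$ and $\sigma=\ell=1$. We treat one output. The controls we construct do not depend on the kernel, so the bounds also hold for a sum over outputs.

Let $\X\subset\R^n$ be compact with nonempty interior. For a control $u$ on $[0,T]$, put $Ga=\int_0^Tk(\cdot,x(t))a(t)\,dt$ and
\begin{align*}
v_\alpha(y)&=\min_{a\in L^2[0,T]}\|k(\cdot,y)-Ga\|_\HH^2+\alpha\|a\|_{L^2}^2,\\
J_\alpha(u)&=\int_\X v_\alpha(y)\,dy .
\end{align*}
This is the regularized objective of~\cite{RH} before quadrature. Equivalently, $v_\alpha$ is the posterior variance after observing the GP along $x$ in white noise of intensity $\alpha$. We study
\begin{equation}\label{eq:V}
V_\alpha(T,K)=\inf\{J_\alpha(u): u\text{ has at most $K$ pieces}\},
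\end{equation}
where a piece is an interval on which $u$ is constant. The switching times are free, and $K=\infty$ admits all measurable controls. We abbreviate
\[
\Lambda=\log\frac1\alpha,\quad D=\frac{\Lambda}{\log\Lambda},\quad \omega=\log\Big(2+\frac1T\Big).
\]
Fix any $T_0>0$ and let $0<T\le T_0$. Positive constants $c,C$ may change from line to line. They depend on the system, the kernel, $\X$, $S$ and $T_0$, but not on $\alpha$, $T$, $K$ or a polynomial degree. The thresholds in ``$\alpha$ small'' and ``$d$ large'' may also depend on $T$.

\section{Transformation of the Problem}
In this section, we reduce~\eqref{eq:V} to a problem about polynomials and record what we need from the dynamics.

We write $|\cdot|$ for the maximum norm, $B(z,\rho)$ for the closed real cube with center $z$ and half-side $\rho$, and $\Delta$ for the closed unit polydisc. The complex polynomials of total degree at most $d\ge1$ form the space $\Pi_d$, with norm $\|P\|=\max_\Delta|P|$. The trace of the trajectory is $\Gamma$, and $\|g\|_x^2=\int_0^T|g(x(t))|^2dt$. For $P\in\Pi_d$ and $B=B(w,\rho)$ we use the classical inequalities
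\begin{gather}
|P(z)|\le\max(1,|z|)^d\|P\|,\qquad\|\partial_iP\|\le d\|P\|,\label{eq:P1}\\
\sup_{|z-w|\le R}|P(z)|\le\Big(\frac{CR}{\rho}\Big)^d\Big(\frac1{|B|}\int_B|P|^2\Big)^{1/2},\label{eq:P2}\\
\sup_B|\partial_iP|\le\frac{d^2}{\rho}\sup_B|P|.\label{eq:P3}
\end{gather}
In~\eqref{eq:P2}, $R\ge\rho$ and $z$ is complex; it follows by expansion in Legendre polynomials. The others are Bernstein's and Markov's inequalities.

\subsection{Objective}
The minimum defining $v_\alpha(y)$ equals $\langle k_y,(I+\alpha^{-1}GG^*)^{-1}k_y\rangle_\HH$, where $k_y=k(\cdot,y)$ and $G^*g=g\circ x$. Hence
\begin{equation}\label{eq:dual}
v_\alpha(y)=\sup_{0\ne g\in\HH}\frac{g(y)^2}{\|g\|_\HH^2+\alpha^{-1}\|g\|_x^2}.
\end{equation}
Fix a cube $\X'\subset\X$ disjoint from $S$.

\begin{proposition}\label{prop:reduction}
Assume (A1) and let $u$ be any control.\footnote{Proofs not given in the main text are in the appendix.}

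(a) Every real $0\ne P\in\Pi_d$ satisfies
\[
J_\alpha(u)\ge\frac{\int_{\X'}P^2}{(Cd)^d\|P\|^2+C\alpha^{-1}\sup_\Gamma P^2}.
\]

(b) Let $\alpha$ be small, $d=\lceil2D\rceil$ and $N\ge1$. If $\|P\|\le N\|P\|_x$ for all real $P\in\Pi_d$, then $J_\alpha(u)\le C^dN^2\alpha$.
\end{proposition}

\subsection{Dynamics}
By (A1), all trajectories of duration at most $T_0$ stay in a bounded set. Assumption (A2) enters only through the following quantitative form of Krener's theorem.

\begin{lemma}\label{lem:reach}
Assume (A1) and (A2). There are $u_1,\dots,u_n\in\U$, an integer $\gamma\ge1$ and $h_0>0$ with the following property. For $x\in B(0,h_0)$ and $0<h\le h_0$, the states reachable from $x$ by applying $u_1,\dots,u_n$ in this order, for a total time at most $h$, contain a cube of half-side $h^\gamma$. Moreover, $F(0,u_1)\ne0$.
\end{lemma}

We build controls by inserting pieces into earlier controls. The \emph{vertices} of a piecewise constant control are the states at the ends of its pieces, including the initial state. By Gronwall's inequality, there is a constant $L$ that bounds the speed of all trajectories and has the following property.
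\begin{itemize}
\item[(I)] Insert pieces of total duration $\tau$ at vertices, keeping the duration at most $T_0$. While the pieces inserted at a vertex $z$ are applied, the new state stays in $B(z,L\tau)$.
\end{itemize}
We always treat vertices in temporal order, so later insertions do not change the part already constructed.

\section{Optimal Value \& Number of Switches}
In this section, we first find polynomials that are small on a given trajectory. We then find a trajectory on which no polynomial is too small. Together these determine~\eqref{eq:V}.

\begin{proposition}\label{prop:test}
Assume (A1).

(a) For large $d$ and every control there is a real $P\in\Pi_d$ with $\sup_\Gamma|P|\le1$, $\|P\|\le(C/T)^d$ and $\int_{\X'}P^2\ge e^{c\omega d}$.

(b) There is a constant $K_0\geq2$ such that the following holds for integers $K\ge K_0$ and $m\geq0$ with $2Km\le d^n/n!$. For every control with at most $K$ pieces there is a real $P\in\Pi_d$ with $\|P\|=1$ and $\sup_\Gamma P^2\le C^dK^{-m}$.
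\end{proposition}

Under the conditions of (b), Proposition~\ref{prop:reduction}(a) and~\eqref{eq:P2} give
\begin{equation}\label{eq:lower}
V_\alpha(T,K)\ge\frac{C^{-d}}{d^d+\alpha^{-1}K^{-m}}.
\end{equation}

\begin{theorem}[Norming trajectories]\label{thm:norming}
Assume (A1) and (A2). There is a constant $C_1$ such that, for large $d$ and every $K\ge C_1d^{n-1}$, some control on $[0,T]$ with at most $K$ pieces satisfies
\[
\|P\|\le\exp\Big(C\omega d+C\frac{d^n\log d}{K}\Big)\|P\|_x
\]
for all real $P\in\Pi_d$. It takes only the values $u_1,\dots,u_n$.
\end{theorem}

The construction has two scales. Let $q\le c\omega^{-1}\log d$. A preliminary trajectory with few pieces visits $O(q^n)$ points at which polynomials of degree $q$ cannot all be small. An $L^2$ estimate shows that every polynomial of degree $d$ is then at least $d^{-O(d/q)}$ near one of these points. At that accuracy only $O(d/q)$ Taylor orders matter, so $O((d/q)^{n-1})$ short parallel arcs per point suffice. This uses $O(qd^{n-1})$ pieces in total.

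\begin{theorem}[Optimal value]\label{thm:main}
Assume (A1) and (A2). For every $T\in(0,T_0]$ there is $\alpha_0>0$ such that, for all $\alpha<\alpha_0$ and all $1\le K\le\infty$,
\[
c\,\Phi\le\log\frac{V_\alpha(T,K)}{\alpha}\le C\,\Phi,
\]
where
\[
\Phi=\min\Big\{\Lambda,\ \omega D+\frac{\Lambda D^{n-1}}{K}\Big\}.
\]
The lower bound needs only (A1).
\end{theorem}

\begin{proof}
Write $V=V_\alpha(T,K)$. Since $V\le|\X|$, we always have $\log(V/\alpha)\le2\Lambda$. Let $d=\lceil2D\rceil$. If $K<C_1d^{n-1}$, then $\Phi\ge c\Lambda$ and the upper bound follows. Otherwise Theorem~\ref{thm:norming} and Proposition~\ref{prop:reduction}(b) give $\log(V/\alpha)\le C(\omega D+\Lambda D^{n-1}/K)$.

For the lower bound let $d=\lfloor D/2\rfloor$, so that $d^d\le\alpha^{-1/2}$. For small $\alpha$ we have $(Cd)^d(C/T)^{2d}\le\alpha^{-1}$. Propositions~\ref{prop:test}(a) and~\ref{prop:reduction}(a) then yield
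\begin{equation}\label{eq:l1}
\log(V/\alpha)\ge c\,\omega D .
\end{equation}
This suffices if $K>D^{n-1}\log\Lambda$. If $D^{n-1}\le K\le D^{n-1}\log\Lambda$, take $m=\lfloor d^n/(2K\,n!)\rfloor$. Then $m\ge cD^n/K$ and $\log K\ge\frac12\log\Lambda$, so~\eqref{eq:lower} gives
\begin{align*}
\log(V/\alpha)&\ge\min\{\Lambda/2,\ m\log K\}-CD\\
&\ge c\Lambda D^{n-1}/K-CD .
\end{align*}
Adding a large multiple of~\eqref{eq:l1} removes the term $-CD$ and proves the claim. If $K<D^{n-1}$, use $V\ge V_\alpha(T,\lceil D^{n-1}\rceil)$.
\end{proof}

For $K\le D^{n-1}$ the theorem says only that $\log(V/\alpha)\asymp\Lambda$. A stronger lower bound holds there.

\begin{theorem}[Few switches]\label{thm:few}
Assume (A1). For small $\alpha$ and $1\le K\le D^{n-1}$,
\[
V_\alpha(T,K)\ge\exp\Big(-C\Big(\frac{K\Lambda}{\log(K+1)}\Big)^{1/n}\log\Lambda\Big).
\]
\end{theorem}

\begin{proof}
By monotonicity we may assume $K\ge K_0$. Take $m=\lceil\Lambda/\log K\rceil$ and $d=\lceil(2Km\,n!)^{1/n}\rceil$. Then $\alpha^{-1}K^{-m}\le1$ and $d\le C(K\Lambda/\log K)^{1/n}\le\Lambda$. Now apply~\eqref{eq:lower}.
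\end{proof}

\begin{corollary}[Number of switches]\label{cor}
Assume (A1) and (A2).

(a) Fix $0<\theta<1$. For small $\alpha$, depending on $\theta$, the least $K$ with $V_\alpha(T,K)\le\alpha^\theta$ satisfies
\[
c\,\frac{\theta^nD^{n-1}}{1-\theta}\le K\le C\,\frac{D^{n-1}}{1-\theta}.
\]

(b) Let $\alpha$ be small and $K^*=\omega^{-1}D^{n-1}\log\Lambda$. Every piecewise constant control with $J_\alpha(u)\le e^DV_\alpha(T,\infty)$, in particular every piecewise constant minimizer, has at least $cK^*$ pieces. Conversely, $V_\alpha(T,\lceil K^*\rceil)\le e^{C\omega D}V_\alpha(T,\infty)$.
\end{corollary}

\begin{proof}
(a) Since $\omega D=o(\Lambda)$, Theorem~\ref{thm:main} gives the upper bound. It also gives the lower bound when $1-\theta$ is smaller than its constant $c$. For the other $\theta$ it suffices to show $K\ge c\theta^nD^{n-1}$, and we may assume $K\le D^{n-1}$. Theorem~\ref{thm:few} gives $K/\log(K+1)\ge c\theta^nD^{n-1}/\log\Lambda$. This forces $\log(K+1)\ge c\log\Lambda$, and the claim follows.

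(b) By Theorem~\ref{thm:main}, $\alpha\le V_\alpha(T,\infty)\le\alpha e^{C\omega D}$. A control as in the statement with $K$ pieces thus has $\min\{\Lambda,\Lambda D^{n-1}/K\}\le C\omega D$, so $K\ge cK^*$. For $K=\lceil K^*\rceil$ we have $\Phi\le2\omega D$.
\end{proof}

\section{Example}
In this section, we apply the bounds to the spring-mass-damper system and the two planners of~\cite{RH}.

\subsection{Setup}
Here $n=2$, $f(x,u)=(0,u)^T$, $\U=[-5,5]$, $x_0=(1,0)^T$ and $\X=[-10,10]^2$. The mean $\mu$ is either a posterior mean given finitely many data, or the true flow $(x_2,-2x_1-0.01x_2)^T$. In both cases (A1) holds. The fields $F(\cdot,\pm5)$ generate $(0,1)^T$, $\mu$ and all $\partial_2^j\mu$. Hence (A2) holds, even for $\U=\{\pm5\}$, whenever $\mu_1(1,\cdot)$ does not vanish identically. This includes the true flow. It excludes $\mu=0$, for which only our lower bounds apply.

\subsection{Results}
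Under this condition, order $\log(1/\alpha)/\log\log(1/\alpha)$ switches are necessary and sufficient for any rate $\alpha^\theta$ with $0<\theta<1$, and bang-bang controls attain it. A piecewise constant minimizer has at least order $\log(1/\alpha)$ switches. A plan with a fixed number of constant steps, such as 20, has
\[
J_\alpha\ge\exp(-C\sqrt\Lambda\log\Lambda),
\]
whereas $V_\alpha(T,\infty)=\alpha\exp(\Theta(\Lambda/\log\Lambda))$. A fixed control discretization therefore cannot follow the limit $\alpha\to0$.

The second planner of~\cite{RH} replaces the horizon by a budget $M$ for a deviation bound $e(t)$. For $S=\emptyset$ this bound obeys $\dot e=L_ke+\beta$, $e(0)=0$, with constants $L_k,\beta>0$. The budget is thus the horizon $T=L_k^{-1}\log(1+L_kM/\beta)$. Regularizing in rescaled time multiplies $dt$ in $\|g\|_x^2$ by $\dot e\in[\beta,\beta+L_kM]$. By~\eqref{eq:dual}, this changes $J_\alpha$ by a bounded factor. So Theorem~\ref{thm:main} applies, with $\omega\asymp\log(2+1/M)$ for bounded $M$. Any fixed deviation budget leaves the order of the threshold in Corollary~\ref{cor}(a) unchanged.

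\section{Conclusion}
For analytic systems of full Lie rank and the squared exponential kernel, the small-noise rate of learning from one roll-out is set by the number of switches. The horizon enters only a lower-order term. Our results are asymptotic and concern the nominal dynamics. The lower bounds apply to the integral over $\X$, not to a fixed finite quadrature, and the upper bounds are existence results with free switching times. The exact constants, and the exact order of $\log V_\alpha$ for $K=o(D^{n-1})$, remain open.

\section*{Use of Artificial Intelligence}
The proofs and the text were produced by an AI system. No result relies on numerical computation.

\appendix
\renewcommand{\thesection}{A}
\setcounter{theorem}{0}

\begin{proof}[Proof (Prop.~\ref{prop:reduction})]
By~\cite{SHS}, $\HH$ consists of the functions $g=e^{-|x|_2^2/2}\sum_\beta c_\beta x^\beta$ that vanish on $S$ and have finite norm $\|g\|_\HH^2=\sum_\beta\beta!\,c_\beta^2$. For multi-indices, $|\beta|$ denotes the sum of the entries.

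(a) Put $p(x)=\prod_{s\in S}|x-s|_2^2$ and $g=e^{-|x|_2^2/2}pP$. By Parseval's identity on the torus,
\[
\|g\|_\HH^2\le(d+2|S|)!\,\|pP\|^2\le(Cd)^d\|P\|^2 .
\]
Also $\|g\|_x^2\le C\sup_\Gamma P^2$, and $g^2\ge cP^2$ on $\X'$. Insert $g$ in~\eqref{eq:dual} and integrate.

(b) Let $\|g\|_\HH^2+\alpha^{-1}\|g\|_x^2\le1$. Write $e^{|x|_2^2/2}g=P+R$, where $P$ is the Taylor polynomial of degree $d$. On $\X\cup\Gamma$, Cauchy--Schwarz gives
\[
R(x)^2\le\sum_{j>d}\frac{|x|_2^{2j}}{j!}\le(C/d)^d\le\alpha,
\]
because $d\log(d/C)\sim2\Lambda$. Thus $\|P\|_x\le C\sqrt\alpha$ and $\|P\|\le CN\sqrt\alpha$. By~\eqref{eq:P1}, $g^2\le C^dN^2\alpha$ on $\X$. Now use~\eqref{eq:dual}.
\end{proof}

\begin{proof}[Proof (Lemma~\ref{lem:reach})]
Let $E(x,t)$ be the state reached from $x$ by applying $u_1,\dots,u_n$ for times $t_1,\dots,t_n$. By (A1), $E$ is analytic on a neighborhood of $(0,0)$ that does not depend on the $u_i$. Krener's theorem~\cite{Krener},~\cite[Ch.~4]{Sontag} states that under (A2), for every $\varepsilon>0$, there are $u_i\in\U$ and $t\in(0,\varepsilon)^n$ at which $j(x,t)=\det\partial_tE(x,t)$ satisfies $j(0,t)\ne0$. Fix such $u_i$ for a small $\varepsilon$. Then $F(0,u_1)\ne0$, since otherwise $E(0,t)$ would not depend on $t_1$.

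By analyticity, $\partial_t^\beta j(0,0)\ne0$ for some $\beta$, and this derivative is bounded away from zero near $(0,0)$. Put $l=|\beta|$. Take a mixed finite difference of order $\beta$, with steps proportional to $h$, inside $[h/3n,2h/3n]^n$. The mean value theorem gives a point $t^*$ of that cube with $|j(x,t^*)|\ge ch^l$, uniformly for small $x$ and $h$. Thus $\|\partial_tE(x,t^*)^{-1}\|\le Ch^{-l}$, while the second derivatives of $E$ are bounded. By the inverse function theorem, the image of $B(t^*,ch^{l+1})\subset(0,h/n)^n$ contains a cube of half-side $c'h^{2l+1}$. Take $\gamma=2l+2$ and $h_0$ small.
\end{proof}

\begin{proof}[Proof (Prop.~\ref{prop:test})]
(a) We have $\Gamma\subset B(0,LT)$, and $|x_1|\ge c$ on a subset of $\X'$ of positive measure. So $P=(x_1/LT)^d$ works for $T$ below a constant $T_1$.

For $T\ge T_1$, $\omega$ is bounded. The length of $\Gamma$ is bounded, so its $2\rho$-neighborhood has volume at most $C\rho^{n-1}$. As $n\ge2$, there is a constant $\rho>0$ such that $\X'$ contains a Euclidean ball of radius $2\rho$ that misses $\Gamma$. Let $y$ be its center, and let the constant $R>2\rho$ bound $|x-y|_2$ on $\Gamma$. The polynomial
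\[
P(x)=\Big(\frac{R^2-|x-y|_2^2}{R^2-4\rho^2}\Big)^{\lfloor d/2\rfloor}
\]
lies in $[0,1]$ on $\Gamma$, is at least $e^{cd}$ for $|x-y|_2\le\rho$, and has $\|P\|\le C^d$.

(b) Cut the pieces at the multiples of $T/K$. This gives at most $2K$ pieces of duration at most $T/K$. By (A1), each corresponding arc extends holomorphically, with modulus at most $C$, to a disc of constant radius $r_0$ about its initial time $t_i$. Require each of the functions $P(x(t))$ to vanish to order $m$ at $t_i$. These are at most $2Km<\binom{d+n}{n}$ real linear conditions, so there is a real solution with $\|P\|=1$. By~\eqref{eq:P1} and the Schwarz lemma, $|P|\le C^d(T_0/Kr_0)^m$ on $\Gamma$. Take $K_0\ge(T_0/r_0)^2$.
\end{proof}

It remains to prove Theorem~\ref{thm:norming}. We use the following case of Ohsawa's extension theorem, in which the submanifold is a point.

\begin{theorem}[\cite{Ohsawa}]\label{thm:OT}
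Let $\varphi$ be plurisubharmonic on $\C^n$ and $\varphi(a)=0$. There is an entire function $Q$ with $Q(a)=1$ and
\[
\int_{\C^n}\frac{|Q|^2e^{-\varphi}}{(1+|z-a|_2^2)^{n+1}}\le C_n,
\]
where $C_n$ depends only on $n$.
\end{theorem}

Let $0<\delta\le1/4$. We call $Z\subset B(0,1/4)$ \emph{$(q,W,\delta)$-norming} if for every $Q\in\Pi_q$ there is $z\in Z$ such that $|Q|\ge e^{-Wq}\|Q\|$ on all of $B(z,\delta)$.

\begin{lemma}\label{lem:amplify}
Let $Z$ be $(q,W,\delta)$-norming and $d\ge q$. For every $P\in\Pi_d$ there is $z\in Z$ such that, for all $w\in B(z,\delta)$ and $0<\rho\le1$,
\[
\sup_{B(w,\rho)}|P|\ge e^{-Wd}\,(c\rho/d^2)^{nd/q}\,\|P\| .
\]
\end{lemma}

\begin{proof}
Let $\|P\|=|P(a)|=1$ with $a\in\Delta$. Apply Theorem~\ref{thm:OT} to $\varphi=(2q/d)\log|P|$. By~\eqref{eq:P1}, $|Q|^2(1+|z|_2^2)^{-q-n-1}$ is integrable. Monomials are orthogonal for this weight, and only those of degree at most $q$ have finite norm. So $Q\in\Pi_q$, and $\|Q\|\ge1$. Choose $z\in Z$ for $Q$. Then $|Q(w)|\ge e^{-Wq}$ for all $w\in B(z,\delta)$.

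Let $p=\sup_{B(w,\rho)}|P|$, and let $\Delta'$ be the polydisc with center $w$ and radius $\rho'=\rho/(nd^2)$. Iterating~\eqref{eq:P3} and summing the Taylor series gives $|P|\le ep$ on $\Delta'$. The sub-mean value inequality and Theorem~\ref{thm:OT} yield
\[
(\pi\rho'^2)^ne^{-2Wq}\le\int_{\Delta'}|Q|^2\le C(ep)^{2q/d}.
\]
Solve for $p$ and use $d/q\ge1$ to absorb the factor $e$.
\end{proof}

We now fix a neighborhood for the constructions. Since $F(0,u_1)\ne0$, there is a flow-box chart $\Psi(s,y)$, with $s\in\C$, $y\in\C^{n-1}$ and $\Psi(0)=0$. It is real on real points, and the control $u_1$ acts as $\dot s=1$, $\dot y=0$. Choose $0<r_1\le1$ such that $\Psi$ maps a neighborhood of the polydisc of radius $3r_1$ biholomorphically into $\Delta$. Decrease $h_0$ so that $h_0\le1/4$ and $B(0,2h_0)\subset\Psi(B(0,r_1))$. Put
\[
T'=\min\{T,h_0/L\},\qquad b=\gamma(3n+6)+3 .
\]
Trajectories of duration at most $T'$ stay in $B(0,h_0)$, so Lemma~\ref{lem:reach} applies along them.

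\begin{lemma}\label{lem:cover}
Let $d$ exceed a constant independent of $T$, and let $e^{-d^2}\le\eta\le1$. Consider a control of duration at most $T'-d^{-2}$ with at most $d$ vertices. Suppose that for every $P\in\Pi_d$ there is a vertex $z$ with
\[
\sup_{B(w,d^{3-b})}|P|\ge\eta\|P\|\quad\text{for all }w\in B(z,1/d).
\]
Then inserting pieces of total duration at most $d^{-2}$ gives a control with at most $d^b$ vertices, which form a $(d,\,d^{-1}\log(4/\eta),\,d^{-b})$-norming set.
\end{lemma}

\begin{proof}
Put $h=d^{-3n-6}$ and $\rho=h^\gamma=d^{3-b}$. Take an $\eta/4$-net $\mathcal N$ in the unit sphere of $\Pi_d$ with
\[
\log|\mathcal N|\le2(d+1)^n\log(9/\eta)\le Cd^{n+2}.
\]
Assign each of its elements to a vertex as in the hypothesis. At each vertex $z$ we insert $d^{3n+3}$ moves from Lemma~\ref{lem:reach}, each of duration at most $h$. Their total duration is at most $d^{-2}$. By (I), the cube $B$ of half-side $\rho$ that is available for a move lies in $B(z,1/d)$.

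Say that a point $y$ \emph{serves} $P$ if $|P|\ge\eta/2$ on $B(y,d^{-b})$. If $P$ is assigned to $z$, then $\sup_B|P|\ge\eta$. By~\eqref{eq:P3}, $|P|\ge\eta/2$ on a subcube of $B$ of half-side $\rho/(4nd^2)$. Since $d^{-b}\le\rho/(8nd^2)$, the points serving $P$ fill at least the fraction $(8nd^2)^{-n}$ of $B$. By averaging, some $y\in B$ serves at least this fraction of the elements assigned to $z$ that are not yet served. We move to $y$.

After all moves at $z$, at most $|\mathcal N|\exp(-d^{n+3}/(8n)^n)<1$ of these elements remain. So every element of $\mathcal N$ is served by a new vertex. By the net property, every $P$ of norm one satisfies $|P|\ge\eta/4$ on $B(y,d^{-b})$ for some vertex $y$. There are at most $d+nd^{3n+4}\le d^b$ vertices.
\end{proof}

\begin{lemma}\label{lem:skeleton}
There are $W\in[1,C\omega]$ and $C_T$, both depending on $T$, with the following property. For every integer $q\ge1$, some control of duration at most $T'/2$ with at most $C_Tq^{b^2}$ pieces has a set $Z$ of at most $(q+1)^n$ vertices that is $(q,\,2W,\,e^{-2Wq}/(nq))$-norming.
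\end{lemma}

\begin{proof}
Let $d_0=\lceil C_0(1+1/T)\rceil$ and $d_{j+1}=d_j^{\,b}$. The constant $C_0$ is chosen large, so that in particular $\sum_jd_j^{-2}\le T'/2$. We construct controls of duration at most $\sum_{i\le j}d_i^{-2}$ with at most $d_j^{\,b}$ vertices, which form $(d_j,W_j,d_j^{-b})$-norming sets.

For $j=0$, apply Lemma~\ref{lem:cover} to the empty control, whose only vertex is $0$. By~\eqref{eq:P2} we may take $\eta=(cd_0^{3-b})^{d_0}$, so $W_0\le C\log d_0$.

For the step, put $d=d_{j+1}$. Since $d_j^{-b}=1/d$, Lemma~\ref{lem:amplify} gives the hypothesis of Lemma~\ref{lem:cover} with $\eta=e^{-W_jd}(cd^{1-b})^{nd/d_j}$. Hence
\[
W_{j+1}\le W_j+C\,\frac{\log d_j}{d_j}.
\]
These increments are summable. So all $W_j$ are at most $C\log d_0\le d_0$, which also justifies $\eta\ge e^{-d^2}$ at every step. Put $W=2\sup_jW_j+n\le C\omega$.

Given $q$, take the first $j$ with $d_j\ge q$. Then $d_j\le\max\{d_0,q^b\}$, which bounds the number of pieces. For $Q\in\Pi_q$, apply the norming property to $Q^{\lfloor d_j/q\rfloor}$. It gives $|Q|\ge e^{-2W_jq}\|Q\|$ at some vertex.

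Let $Z$ consist of $\dim\Pi_q\le(q+1)^n\le e^{nq}$ vertices that maximize the absolute Vandermonde determinant. Their Lagrange polynomials are bounded by one at all vertices. Therefore $\max_Z|Q|\ge e^{-Wq}\|Q\|$. By~\eqref{eq:P1}, within distance $e^{-2Wq}/(nq)$ of the maximizing point,
\[
|Q|\ge(e^{-Wq}-e^{-2Wq})\|Q\|\ge e^{-2Wq}\|Q\| .\qedhere
\]
\end{proof}

\begin{proof}[Proof (Thm.~\ref{thm:norming})]
Let $d$ be large, and let $q$ be an integer with $1\le q\le(\log d)/W$. We construct a control with at most $C_1qd^{n-1}$ pieces such that
\begin{equation}\label{eq:goal}
\|P\|\le d^{\,Cd/q}\|P\|_x\quad\text{for all real }P\in\Pi_d .
\end{equation}
The theorem follows by taking
\[
q=\min\{\lfloor K/(C_1d^{n-1})\rfloor,\ \lfloor(\log d)/W\rfloor\}.
\]

\emph{Step 1: Localization.} Take the control and the set $Z$ from Lemma~\ref{lem:skeleton}. Put $\delta=d^{-3}$, $h=d^{-n-4}$ and $\rho=h^\gamma$. Since $e^{-Wq}\ge1/d$, the set $Z$ is $(q,2W,\delta)$-norming, and $e^{-2Wd}\ge d^{-2d/q}$. Define
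\[
m=\lceil Ad/q\rceil,\qquad\eta=d^{-m/3},
\]
with $A=6+3n(\gamma(n+4)+3)$. By Lemma~\ref{lem:amplify}, every real $P\in\Pi_d$ with $\|P\|=1$ belongs, for some $z\in Z$, to the class $\mathcal P_z$ of such polynomials with
\[
\sup_{B(w,\rho)}|P|\ge\eta\quad\text{for all }w\in B(z,\delta).
\]
Note that $\eta$ tends to zero faster than any power of $d$.

At each $z\in Z$ we insert \emph{rounds}. A round is a move from Lemma~\ref{lem:reach} of duration at most $h$, followed by an \emph{arc} with control $u_1$ and duration $r_1h$. We allow at most $5m^{n-1}+1$ rounds at each $z$. Their total number is at most
\[
(q+1)^n(5m^{n-1}+1)\le Cqd^{n-1}\le d^n .
\]
The inserted time is at most $2d^{-4}\le T'/2$. By (I), the rounds at $z$ and all cubes available for their moves lie in $B(z,\delta)$.

\emph{Step 2: Polynomials missed by an arc.} Fix $z$ and use the local coordinates $v=(s,y)\mapsto\Psi(\Psi^{-1}(z)+r_1v)$. In them, $P\in\mathcal P_z$ becomes a holomorphic function $g$ with $|g|\le1$ for $|v|\le2$. Points of $B(z,\delta)$ have $|v|\le d^{-2}$. The $i$th arc is $[s_i,s_i+h]\times\{y_i\}$. We say that it \emph{misses} $P$ if
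\[
\int_{s_i}^{s_i+h}g(s,y_i)^2\,ds\le h^{2m+1}.
\]
In that case let $\psi(t)=g(s_i+t,y_i)$, and let $\psi_m$ be its Taylor polynomial of degree less than $m$. Cauchy's estimates give $|\psi-\psi_m|\le2|t|^m$ for $|t|\le1/2$. So the root mean square of $\psi_m$ on $[0,h]$ is at most $3h^m$. By~\eqref{eq:P2} in one variable, $|\psi_m|\le3(Cd^{-2})^m$ for $|t|\le2d^{-2}$. Consequently,
\begin{equation}\label{eq:missed}
|g(s,y_i)|\le d^{-m}=\eta^3\quad\text{for }|s|\le d^{-2}.
\end{equation}

Next, write the Taylor polynomial of $g$ of total degree less than $m$ as $\langle a(s),\phi(y)\rangle$. Here $\phi(y)\in\R^\nu$, with $\nu\le m^{n-1}$, lists the monomials in $y$ of degree less than $m$. The homogeneous part of $g$ of degree $j$ is bounded by $|v|^j$, and the Taylor coefficients of $g$ have $\ell^2$ norm at most one. For real $|v|\le d^{-2}$ we therefore have
\begin{equation}\label{eq:taylor}
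\begin{gathered}
|g(s,y)-\langle a(s),\phi(y)\rangle|\le2d^{-2m}\le\eta^3,\\
|a(s)|_2\le2,\qquad|\phi(y)|_2\le2 .
\end{gathered}
\end{equation}

\emph{Step 3: Choosing and counting the arcs.} Suppose that $j$ rounds have been made at $z$. If no $P\in\mathcal P_z$ is missed by all $j$ arcs, we stop. Otherwise we choose such a $P$. The available cube contains a point $(s_{j+1},y_{j+1})$ with $|P|\ge\eta$. We move there and run the next arc.

Put $\phi_i=\phi(y_i)$, $a=a(s_{j+1})$ and
\[
H_j=\eta^4I+\sum_{i\le j}\phi_i\phi_i^T .
\]
By~\eqref{eq:missed} and~\eqref{eq:taylor}, $|\langle a,\phi_i\rangle|\le2\eta^3$ for $i\le j$, whereas $|\langle a,\phi_{j+1}\rangle|\ge\eta/2$. Since $j\le d^n$, we get $a^TH_ja\le4\eta^4+4j\eta^6\le5\eta^4$. By Cauchy--Schwarz,
\[
\frac{\det H_{j+1}}{\det H_j}=1+\phi_{j+1}^TH_j^{-1}\phi_{j+1}\ge\frac1{20\eta^2}\ge\frac1\eta .
\]
After $j$ rounds it follows that
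\[
\eta^{4\nu-j}\le\det H_j\le(\eta^4+4j)^\nu\le\eta^{-\nu},
\]
so $j\le5\nu$. The procedure thus stops before exhausting the rounds allowed in Step~1.

\emph{Step 4: Conclusion.} Treat all $z\in Z$ in temporal order, and append one piece with value $u_1$ to reach the horizon $T$. Every real $P\in\Pi_d$ of norm one lies in some $\mathcal P_z$, and some arc at $z$ does not miss it. Hence $\|P\|_x^2\ge r_1h^{2m+1}\ge d^{-Cd/q}$, which gives~\eqref{eq:goal}. For large $d$, the number of pieces is at most
\[
C_T(\log d)^{b^2}+Cqd^{n-1}+1\le C_1qd^{n-1},
\]
with $C_1$ independent of $T$.
\end{proof}

\end{document}
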